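\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Head}[1]{\begin{flushleft}\textbf{#1}\end{flushleft}}
\newcommand{\E}{\mathrm{E}}

\title{The spacing of outstanding orders for the lost sales $(r,q)$ policy with inventory level dependent demand and large lots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how orders are spaced in the continuous review $(r,q)$ lost sales model with constant lead time and inventory level dependent demand, when $r$, $q$ and the demand rates grow in proportion. The demand curve must be positive with integrable reciprocal, but need not be monotone or continuous. On every path of the fluid model, either the orders become evenly spaced or the stock found by deliveries tends to zero. Every limit of the stochastic equilibria is a mixture of such regimes. If the limit of $r/q$ is not an integer, the times between orders in the second regime are uniformly distributed on an explicit simplex. For nondecreasing demand curves only one regime is present, and we obtain the limiting distribution of the inventory level. \\
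\\
\emph{Keywords: Inventory, lost sales, multiple orders, stock dependent demand, delayed feedback, fluid limit}
\end{abstract}

\section{Introduction}

Our motivation is a remark in Johnston's study \cite{J1} of the lost sales $(r,q)$ model with inventory level dependent demand. For $q=1$ he found that the equilibrium density does not involve the remaining lead times. Whatever the demand rates, the outstanding orders are scattered uniformly. We ask how they are spaced at the other extreme, when $q$ is large. The answer is not evident even without noise. A delivery changes the selling rate, which moves the next order, which moves another delivery one lead time later. Delayed feedback through a nonmonotone function often produces oscillation or chaos, and nonmonotone rates are natural here, since both a full display and visible scarcity can raise sales.

We show that only two kinds of behavior survive. Let $r/q\to R$, and let the rates, scaled by $q$, approach a positive demand curve with integrable reciprocal (Assumption \ref{as}). In the resulting fluid model the level just before a delivery always converges (Theorem \ref{fluid}). If its limit is positive, the orders become evenly spaced and the limit solves one scalar equation. If its limit is zero, the times between orders approach a simplex of periodic patterns. Every limit of the stochastic equilibria is a mixture of these regimes (Theorem \ref{stoch}). When $R$ is not an integer, the distribution on the simplex is uniform (Theorem \ref{flat}), so the flat density of the case $q=1$ returns, subject to a minimum spacing. Under a condition satisfied by every nondecreasing demand curve there is a single regime, and the limiting distribution of inventory levels is explicit (Theorem \ref{levels}). When several regimes coexist we do not determine their weights.

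The lost sales model with one outstanding order is classical \cite{HW}. For several outstanding orders and a constant demand rate there are numerical results \cite{Hill}, an analysis with Erlang lead times \cite{JT}, bounds on the fraction of sales lost \cite{J2}, and cost guarantees \cite{Hu}. The equations of \cite{J1} allow level dependent rates, and are solved there for $q=1$ and, with a constant rate, for $r=q=2$. Deterministic models with level dependent demand \cite{BU,Urban} are usually optimized over a cycle which is assumed to repeat. We know of no earlier result on whether a reorder point policy with several outstanding orders settles into such a cycle.

The closest results come from outside inventory theory. If sales are reordered continuously, the level obeys $X'(t)=\lambda(X(t-\tau))-\lambda(X(t))$, and Cooke and Yorke \cite{CY} showed that for smooth $\lambda$ its bounded solutions converge. Theorem \ref{fluid} is a counterpart for ordering in lots. As long as exactly one delivery falls between consecutive orders, our recursion resembles that of the oscillator with delayed pulses of Klinshov et al.\ \cite{K}, where even spacing can give way to irregular periodic patterns. We rule this out, in the absence of stockouts, by using the fact that a delivery preserves the order of inventory levels. Much of the work concerns cycles with no delivery or with several.

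\section{Model}

We use the model of \cite{J1}. The inventory level $l\in\{0,\ldots,r+q\}$ falls by one at rate $\lambda_l$, where $\lambda_0=0$ and $\lambda_l>0$ for $l\ge1$. An order for $q$ units is placed whenever the level falls to one of $r,r-q,r-2q,\ldots$, and is delivered after a constant lead time $\tau>0$. At level $l$ there are $\lfloor (r+q-l)/q\rfloor$ outstanding orders. A bounded backlog is covered by counting levels from the one at which demand stops.

Fix $\tau$ and a real number $R>0$, and put $N=\lfloor R\rfloor+1$. A \emph{demand curve} is a measurable function $\lambda:(0,R+1]\to(0,\infty)$ such that $1/\lambda$ is integrable. The time needed to sell out from a stock of $x$ lots is
\[
W(x)=\int_0^x\frac{du}{\lambda(u)},
\]
which is continuous and strictly increasing.

\begin{assumption}\label{as}
The lot size $q$ tends to infinity along a sequence of integers, and $r=\lfloor Rq\rfloor$. The rates, which depend on $q$, satisfy
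\[
\sum_{1\le l\le qx}\frac1{\lambda_l}\to W(x)\quad(0\le x\le R+1),
\qquad \frac{\min_{l\ge1}\lambda_l}{\log q}\to\infty .
\]
\end{assumption}

With this assumption at most $N$ orders are outstanding.

\begin{example}
The assumption holds for $\lambda_l=q\lambda(l/q)$ if $\lambda$ is piecewise continuous and lies between two positive constants. It also holds for the power law $\lambda(x)=cx^{\kappa}$, $0\le\kappa<1$, of \cite{BU}.
\end{example}

In the \emph{fluid model} the level $X(t)\in[0,R+1]$ is measured in lots. Between deliveries $W(X)$ falls at unit rate until it reaches $0$, and a delivery adds $1$ to $X$. An order is placed whenever $X$ falls to one of $R,R-1,\ldots,R-N+1$. If an order and a delivery coincide, the order is counted first. The number of outstanding orders is $K(X)$, where
\[
K(x)=\lfloor R+1-x\rfloor .
\]
The initial level and the initial remaining lead times in $(0,\tau]$ are arbitrary.

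In both models order $n$ is placed at time $O_n$ and delivered at time $A_n=O_n+\tau$. We write $x_n\in[0,R]$ for the level, in lots, just before delivery $n$. \emph{Cycle $n$} runs from order $n-1$ to order $n$. Its length is the \emph{gap}
\[
g_n=O_n-O_{n-1}=A_n-A_{n-1}.
\]

\begin{definition}
For $0\le x\le R$ let
\[
D(x)=\int_x^{x+1}\frac{du}{\lambda(u)},\qquad
\Theta(x)=\int_x^{x+1}\frac{K(u)}{\lambda(u)}\,du .
\]
Let $T=W(1)$, $P=\tau+W(1)-W(R-N+1)$, and
\[
\Delta=\{(g_1,\ldots,g_N):\ g_i\ge T,\ g_1+\cdots+g_N=P\}.
\]
\end{definition}

Since $\Theta(0)=(N-1)T+W(R-N+1)$, the total slack in $\Delta$ is
\[
F:=P-NT=\tau-\Theta(0).
\]

\section{Procedure}

We first observe the fluid model at deliveries and compute the length of each kind of cycle. Every gap occurs twice, once between two orders and once between two deliveries. Summing a suitable convex function of the gaps in these two ways shows that $x_n$ converges. Next we show that a limit of stochastic equilibria is a stationary fluid path, and deduce the average fraction of time $a(l)$ spent at each level. The fluid model leaves the position in $\Delta$ undetermined, so we finish by following the noise on a longer time scale. Each theorem is stated at the end of the derivation which proves it.

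\section{Embedded sequence for the fluid model}

A cycle contains at most $N$ deliveries, and one lot is sold during it. At least $1/(N+1)$ lots are therefore sold in some stretch free of deliveries. Hence, apart from the initial orders,
\begin{equation}\label{gapbounds}
0<\min_x\Big\{W\Big(x+\frac1{N+1}\Big)-W(x)\Big\}\le g_n\le\tau+W(R+1).
\end{equation}

Let $y(t)=W(X(t))$ while there is stock, and let $y(t)$ continue to fall at unit rate during a stockout. A delivery sends $y$ to
\[
h(y)=W\big(W^{-1}(y^+)+1\big).
\]
The function $h$ is continuous, constant for $y\le0$, and strictly increasing for $y\ge0$. Put $d(y)=h(y)-y$. The values $y_n=y(A_n-)$ are bounded and satisfy $y_n^+=W(x_n)$ and
\begin{equation}\label{rec}
y_n=h(y_{n-1})-g_n .
\end{equation}

Let $b_k=W(R-k)$ for $-1\le k\le N-1$, let $b_N=-\infty$, and let $Z_k=(b_k,b_{k-1}]$. There are $k$ outstanding orders exactly when $y(t)\in Z_k$. The map $h$ sends $Z_k$ into $Z_{k-1}$, and $h(b_k)=b_{k-1}$ for $0\le k\le N-1$. Always $y_n\le b_0$. We call $b_1,\ldots,b_{N-1}$ the \emph{thresholds}. An index $n$ is an \emph{upcrossing} of a number $b$ if $y_{n-1}\le b<y_n$, and a \emph{downcrossing} if $y_n\le b<y_{n-1}$.

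\subsection{Cycle lengths}

\Head{Case 1 - No delivery in the cycle}

During such a cycle $y(t)$ falls from $h(b)$ to $b$ for some threshold $b$, so the length is $d(b)$. This happens between deliveries $n-1$ and $n$ exactly when $h(y_{n-1})>h(b)$ and $y_n\le b$. Thus these cycles correspond to the downcrossings of thresholds.

\Head{Case 2 - One delivery in the cycle}

Let it be delivery $n$, with $y_n\in Z_k$. Then $y(t)$ falls from $b_{k-1}$ to $y_n$, and afterwards from $h(y_n)$ to $b_{k-1}$. The length is $d(y_n)$.

\Head{Case 3 - Several deliveries in the cycle}

Deliveries $n-1$ and $n$ lie in the same cycle exactly when $n$ is an upcrossing of a threshold $b$. If the cycle contains no other delivery, its length is
\begin{equation}\label{two}
g_n+[\,b-y_{n-1}]+[\,h(y_n)-h(b)]=d(y_{n-1})+d(y_n)-d(b),
\end{equation}
where both brackets are nonnegative. A cycle with three or more deliveries is at least as long as two consecutive gaps between them.

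\subsection{The lead time equation}

If $y_n\in Z_k$, the orders outstanding just before delivery $n$ are $n,\ldots,n+k-1$. So delivery $n$ lies in cycle $n+k$. If $n$ is not an upcrossing of a threshold, it is the first delivery of that cycle, and $A_n-O_{n+k-1}=b_{k-1}-y_n$. In that case
\begin{equation}\label{lead}
y_n=b_{k-1}-\tau+g_{n+1}+\cdots+g_{n+k-1}.
\end{equation}

Suppose now that $y_{n-k},\ldots,y_n$ all lie in $Z_k$. Then deliveries $n-k+1,\ldots,n-1$ are alone in cycles $n+1,\ldots,n+k-1$ respectively, and Case 2 gives
\begin{equation}\label{local}
y_n=b_{k-1}-\tau+\sum_{j=1}^{k-1}d(y_{n-j}).
\end{equation}
If $k\ge2$, then also $y_{n+1}=y_n+d(y_n)-d(y_{n+1-k})$ by \eqref{rec}. Hence \eqref{local} holds with $n+1$ in place of $n$, with no assumption on $y_{n+1}$.

\section{Long-run behavior of the fluid model}

We show that $y_n^+$ converges. Suppose instead that
\[
\alpha=\liminf y_n^+<\beta=\limsup y_n^+ ,
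\]
and let $\gamma=\liminf g_n$, which is positive by \eqref{gapbounds}. We will reach a contradiction at the end of Section \ref{slow}.

\subsection{The shortest cycles}

If $n$ is an upcrossing of $y\ge0$, then \eqref{rec} reads
\begin{equation}\label{up}
g_n=d(y)-[\,h(y)-h(y_{n-1})]-[\,y_n-y],
\end{equation}
with both brackets nonnegative. Every $y\in(\alpha,\beta)$ has infinitely many upcrossings, so $d\ge\gamma$ on $[\alpha,\beta]$.

Call a threshold $b$ \emph{active} if it has infinitely many upcrossings, in which case $b\in[\alpha,\beta]$. Call it \emph{tight} if it is active and $d(b)=\gamma$. We claim that
\begin{equation}\label{tight}
y_{n-1}\to b\ \text{ and }\ y_n\to b\quad\text{along the upcrossings $n$ of a tight threshold $b$.}
\end{equation}
Both brackets in \eqref{up} must tend to zero, so $y_n\to b$ and $h(y_{n-1})\to h(b)$. This proves \eqref{tight} if $b>0$.

If $b=0$, then $R$ is an integer, $b=b_{N-1}$, and $b_{N-2}=h(0)=\gamma$. There are infinitely many upcrossings $n$ of $0$ after which the sequence stays positive until it exceeds $\beta/2$. We have $y_{n+j}\le h(y_{n+j-1})-\gamma+o(1)$. By induction on $j\ge0$, along these $n$ each $y_{n+j}$ is eventually positive and tends to $0$. Equation \eqref{local} with $k=N-1$ then gives $\tau=(N-1)\gamma$. Now \eqref{lead} with $k=N$ shows that every nonpositive term satisfies $y_n\ge-o(1)$. This proves \eqref{tight} for $b=0$ as well.

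For a large upcrossing $n$ of a tight threshold $b$, deliveries $n-1$ and $n$ are the only ones in their cycle. Indeed, if the cycle contained delivery $n-2$ we would have $g_{n-1}\le b-y_{n-1}$. If it contained delivery $n+1$ we would have $g_{n+1}\le h(y_n)-h(b)$. Both bounds tend to zero, whereas $\gamma>0$.

Call a cycle \emph{regular} if it contains exactly one delivery or corresponds to a crossing of a tight threshold. There is a $c>\gamma$ such that
\begin{equation}\label{irregular}
\text{all but finitely many irregular cycles have length at least } c.
\end{equation}
To see this we may ignore the inactive thresholds. An irregular cycle with no delivery then has one of finitely many lengths $d(b)>\gamma$. One with three or more deliveries has length at least $2\gamma-o(1)$. Finally, suppose that cycles with two deliveries, crossing a threshold $b$, have lengths tending to $\gamma$. Then both brackets in \eqref{two} tend to zero and $g_n\to\gamma$. So $y_{n-1},y_n\to b$ and $d(b)=\gamma$, which makes these cycles regular.

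It follows that
\begin{equation}\label{mind}
\min_{[\alpha,\beta]}d=\gamma .
\end{equation}
This is clear if there is a tight threshold. Otherwise, by \eqref{irregular}, there are cycles with one delivery whose lengths $d(y_n)\ge d(y_n^+)$ tend to $\gamma$, and all limit points of $y_n^+$ lie in $[\alpha,\beta]$.

\subsection{An interval which is crossed slowly}\label{slow}

Say that the sequence \emph{lingers} at $y$ if, along some subsequence of indices $n$, we have $y_{n+j}\to y$ for every fixed $j\ge0$. We will find a nonempty open interval $J\subset(\alpha,\beta)$, containing no threshold, such that the sequence lingers at every point of $J$.

\Head{Case 1 - $d$ is constant on $[\alpha,\beta]$}

The constant is $\gamma$, so $y_n=y_{n-1}^++d(y_{n-1}^+)-g_n\le y_{n-1}^++o(1)$. Given $y\in(\alpha,\beta)$, take the upcrossings $n$ of $y$ after which the sequence stays above $y$ until it exceeds $(y+\beta)/2$. Along these, $y_{n+j}\to y$ by induction on $j$. Any $J$ which avoids the thresholds will do.

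\Head{Case 2 - $d$ is not constant on $[\alpha,\beta]$}

By \eqref{mind} and continuity we can choose $c'\in(\gamma,c)$ and $J$ so that $c'<d<c$ on $J$. Let $\psi$ be the continuously differentiable function which vanishes on $[c,\infty)$ and whose derivative equals $-1$ on $(-\infty,c']$ and is affine on $[c',c]$. It is convex and nonnegative.

We first sum $\psi(g_n)$ with the gaps regarded as cycle lengths. Apart from finitely many cycles, the contributions are as follows.
\begin{enumerate}
\item An irregular cycle contributes $0$, by \eqref{irregular}.
\item A cycle whose only delivery is $n$ contributes $\psi(d(y_n))$.
\item A downcrossing of a tight threshold contributes $\psi(\gamma)$.
\item An upcrossing $n$ of a tight threshold contributes $\psi(d(y_{n-1}))+\psi(d(y_n))-\psi(\gamma)$. This follows from \eqref{two} and \eqref{tight}, because $\psi$ is affine near $\gamma$.
\end{enumerate}
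Upcrossings and downcrossings of a threshold alternate, $\psi\ge0$, and delivery $n$ lies in one of the cycles $n+1,\ldots,n+N$. Therefore, as $M\to\infty$,
\begin{equation}\label{asorders}
\sum_{n\le M}\psi(g_n)\le\sum_{n\le M}\psi(d(y_n))+O(1).
\end{equation}

Next we regard the gaps as times between deliveries. Put
\[
e(u,v)=\int_u^v\big[\psi'(h(y)-y)-\psi'(h(u)-y)\big]\,dy .
\]
This function is continuous. As in the rearrangement inequality, $e\ge0$ for either order of $u$ and $v$, because $h$ and $\psi'$ are nondecreasing. Moreover $e(u,v)>0$ if $u\ne v$ and the closed interval between them meets $J$. This is because, for $y\in J$, $h$ is strictly increasing near $y$ and $\psi'$ is strictly increasing near $d(y)$. From \eqref{rec},
\[
\psi(g_n)-\psi(d(y_{n-1}))=e(y_{n-1},y_n)-\int_{y_{n-1}}^{y_n}\psi'(d(y))\,dy .
\]
The integrals telescope and their sums are bounded. Comparison with \eqref{asorders} gives $\sum_n e(y_{n-1},y_n)<\infty$.

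Fix $y\in J$. Along the upcrossings of $y$, every limit point $(u,v)$ of $(y_{n-1},y_n)$ has $u\le y\le v$ and $e(u,v)=0$. Hence $y_n\to y$. Since $e(y,v)=0$ only for $v=y$, we then get $y_{n+1}\to y$, and so on. The sequence lingers at $y$.

\Head{Conclusion in both cases}

The interval $J$ lies in one set $Z_k$. Passing to the limit in \eqref{local} gives
\[
y=b_{k-1}-\tau+(k-1)d(y)\qquad\text{for all } y\in J,
\]
which forces $k\ge2$. Substitute this into \eqref{local} with $n+1$ in place of $n$. Whenever $y_{n-k},\ldots,y_n\in J$, we obtain
\[
y_{n+1}=\frac{y_n+\cdots+y_{n-k+2}}{k-1}.
\]
Since the sequence lingers in $J$, it has $k+1$ consecutive terms there, and from then on it stays between their minimum and maximum. This contradicts the definition of $\beta$. So $y_n^+$ converges, and $x_n$ has a limit $x$.

\subsection{The limiting regimes}

\Head{Case 1 - $x>0$}

By \eqref{rec}, $g_n\to D(x)$. For large $n$ the integral over $[A_{n-1},A_n]$ of the number of outstanding orders is
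\[
\int_{x_n}^{x_{n-1}+1}\frac{K(u)}{\lambda(u)}\,du\to\Theta(x).
\]
Each order is outstanding for a time $\tau$, so the average of these integrals is $\tau$ (Little's law). Hence $\Theta(x)=\tau$.

\Head{Case 2 - $x=0$}

Now $h(y_n)\to T$, and \eqref{rec} gives $\liminf g_n\ge T$. If $y_{n+1}\le b_{N-1}$, then order $n+N$ is placed at time $A_n+h(y_n)-b_{N-1}$. For large $n$ the only other possibility is $b_{N-1}=0<y_{n+1}=o(1)$. Then order $n+N$ is placed at time $A_{n+1}+h(y_{n+1})-h(0)$, and $A_{n+1}-A_n=T+o(1)$. Either way $O_{n+N}-O_n\to P$. In particular $P\ge NT$.

\medskip
This completes the proof of the following result.

\begin{theorem}\label{fluid}
For every demand curve, all $R,\tau>0$ and every initial state of the fluid model, $x_n$ converges to a limit $x$, and one of the following holds.\\
A) \emph{(Even spacing)} $x>0$, $\Theta(x)=\tau$, and $g_n\to D(x)$.\\
B) \emph{(Selling out)} $x=0$, $\Theta(0)\le\tau$, and the distance from $(g_{n+1},\ldots,g_{n+N})$ to $\Delta$ tends to zero. \qed
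\end{theorem}

\begin{remark}
All of these regimes occur. Start just before a delivery at a positive root $x$ of $\Theta(x)=\tau$, with the outstanding orders $D(x)$ apart. Then the state repeats at each delivery. Likewise a start at level $0$ with gaps taken from a point of $\Delta$ repeats after $N$ deliveries.
\end{remark}

\section{Equilibrium distribution for large lots}\label{sec:eq}

We return to the stochastic model, marking its levels in lots, its times and its gaps with a superscript $q$. Let $L_n=qx_n^q$. Since holding times are memoryless, we may draw them afresh at each delivery. So let the holding time at level $l$ between deliveries $n$ and $n+1$ be $U_{n,l}/\lambda_l$, where the $U_{n,l}$ are independent exponential variables of mean $1$.

The levels and remaining lead times just before deliveries form a Markov chain driven by the rows $U_{n,\cdot}$. For fixed $q$, with probability bounded below over all states, no sale is made while an order is outstanding until $N$ more deliveries have occurred. The last of them then finds level $r$ and no other outstanding order. By Doeblin's criterion the chain has a unique equilibrium. We use its stationary version, indexed by $n\in\mathbb Z$, with $O_0^q=0$.

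Put
\[
V_n(l)=\sum_{i=1}^{l}\frac{U_{n,i}}{\lambda_i},\qquad
\epsilon_n=\sup_{0\le x\le R+1}\big|V_n(\lfloor qx\rfloor)-W(x)\big| .
\]
For $A^q_n\le t<A^q_{n+1}$ the level is the least $l\ge0$ with $V_n(l)\ge V_n(L_n+q)-(t-A_n^q)$. Hence
\begin{equation}\label{approx}
\Big|W(X^q(t))-\big(W(x^q_n+1)-(t-A^q_n)\big)^+\Big|\le2\epsilon_n .
\end{equation}
Also $g_n^q\le\tau+V_{n-1}(r+q)$, so the gaps have bounded second moments and the laws of $(x_n^q,g_n^q)_{n\in\mathbb Z}$ are tight. We call a limit in distribution along a subsequence a \emph{limiting equilibrium}.

Let $(x_n,g_n)$ be a limiting equilibrium. By Skorokhod's representation theorem we may place the systems of the subsequence on one probability space so that the convergence is almost sure. By the bound in Section \ref{conc} and the Borel--Cantelli lemma,
\begin{equation}\label{errors}
\max_{|n|\le q^2}\epsilon_n\to0\quad\text{almost surely.}
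\end{equation}

We check that the limit is a path of the fluid model. By \eqref{approx}, the argument for \eqref{gapbounds} applies to the limiting gaps. For $A_n\le t<A_{n+1}$ define $X$ and $S$ by
\[
W(X(t))=\big(W(x_n+1)-(t-A_n)\big)^+,\qquad S(t)=R+1+n-X(t).
\]
Then $X(A_{n+1}-)=x_{n+1}$ by \eqref{approx}, so $S$ is continuous and nondecreasing. The ordering rule of the fluid model says that $O_j$ is the first time at which $S$ reaches $j$, and this is what remains to be verified.

In the stochastic model $S^q(t)=r/q+1+n-X^q(t)$ counts sales in lots, and first reaches $j$ at time $O_j^q$. By \eqref{approx}, $S^q\to S$ away from the delivery times, and by monotonicity the convergence is locally uniform. Hence $S(O_j)=j$. The function $S$ is strictly increasing except during stockouts, when it equals $R+1+n$. So $O_j$ is the required first time, unless $R$ is an integer, $j=R+1+n$, and a stockout of positive length precedes $A_{n+1}$. In that case $r=Rq$, and for large $q$ we have $O_j^q=A_n^q+V_n(L_n+q)$. This tends to $A_n+W(x_n+1)$, the start of the stockout, as required.

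Theorem \ref{fluid} therefore applies to almost every path. The limit $x$ is invariant under shifts of the index, and a stationary sequence which tends to zero vanishes almost surely. Applying this to the distances which tend to zero in Theorem \ref{fluid} gives the next result.

\begin{theorem}\label{stoch}
Under Assumption \ref{as}, in every limiting equilibrium all $x_n$ are equal to one random variable $x$. Almost surely one of the following holds.\\
A) $x>0$, $\Theta(x)=\tau$, and $g_n=D(x)$ for all $n$.\\
B) $x=0$, $\Theta(0)\le\tau$, $(g_1,\ldots,g_N)\in\Delta$, and $g_{n+N}=g_n$ for all $n$. \qed
\end{theorem}

\begin{remark}
There is a consequence which mentions no demand curve. Fix $R$, $\tau$ and $C\ge1$, let $r=\lfloor Rq\rfloor$, and consider all rates with $q/C\le\lambda_l\le Cq$ for $l\ge1$. Then $\E\big[x_0^q\,|g_1^q-g_0^q|\big]\to0$ uniformly over these rates. Indeed, by the Arzel\`a--Ascoli theorem, every sequence of such rates has a subsequence satisfying Assumption \ref{as}.
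\end{remark}

\section{Limiting distribution of the inventory level}

Between deliveries $0$ and $1$ a sale is made at level $l\ge1$ exactly when $L_1<l\le L_0+q$. We have $L_1\le L_0+q$, and $L_0$ and $L_1$ have the same law. Counting these sales per unit time gives
\[
\lambda_l\,a(l)=\frac{\Pr(L_0<l\le L_0+q)}{\E g_0^q}.
\]
Along a subsequence defining a limiting equilibrium, Theorem \ref{stoch} shows that $\E g_0^q$ tends to $\bar g=\E D(x)+\Pr(x=0)F/N$. For continuous $\varphi$, Assumption \ref{as} then gives
\[
\sum_{l\ge1}\varphi(l/q)\,a(l)\to\frac1{\bar g}\,\E\int_x^{x+1}\frac{\varphi(u)}{\lambda(u)}\,du,
\qquad a(0)\to\frac{\Pr(x=0)F}{N\bar g}.
\]

The function $\Theta$ is absolutely continuous, $\Theta(R)=0$, and almost everywhere
\[
\Theta'(x)=\frac{K(x)-1}{\lambda(x+1)}-\frac{K(x)}{\lambda(x)}.
\]
If this is negative, Theorem \ref{stoch} leaves only one possible value of $x$, and no subsequence is needed.

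\begin{theorem}\label{levels}
Let Assumption \ref{as} hold, and suppose that
\begin{equation}\label{cond}
(K(x)-1)\,\lambda(x)<K(x)\,\lambda(x+1)\quad\text{for almost every } x\in(0,R),
\end{equation}
as is the case when $\lambda$ is nondecreasing. Then the distribution which gives mass $a(l)$ to $l/q$ converges weakly.\\
A) If $\tau<\Theta(0)$, let $x$ be the unique root of $\Theta(x)=\tau$. The limit has density $1/(D(x)\lambda(u))$ on $(x,x+1)$, and $g_0^q\to D(x)$ in probability.\\
B) If $\tau\ge\Theta(0)$, then $a(0)\to F/P$, and the rest of the limit has density $N/(P\lambda(u))$ on $(0,1)$. \qed
\end{theorem}

\section{The case when the store sells out}

We now find the distribution of $(g_1,\ldots,g_N)$ on the event $\{x=0\}$, assuming that $R$ is not an integer. We may take $N\ge2$ and $F>0$, since otherwise $\Delta$ has at most one point. We work on the probability space of Section \ref{sec:eq}.

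Let $m=r-(N-1)q$ be the lowest reorder point, so that $m/q\to R-N+1\in(0,1)$. If $L_{n+1}\le m$, order $n+N$ is placed between deliveries $n$ and $n+1$, and
\begin{equation}\label{round}
O^q_{n+N}-O^q_n=\tau+V_n(L_n+q)-V_n(m)=P_q+\xi_n+p_n ,
\end{equation}
where
\[
P_q=\tau+\sum_{m<l\le q}\frac1{\lambda_l},\qquad
\xi_n=\sum_{m<l\le q}\frac{U_{n,l}-1}{\lambda_l},\qquad
p_n=V_n(L_n+q)-V_n(q).
\]
Here $P_q\to P$, and the $\xi_n$ are independent and identically distributed. The delay $p_n\ge0$ vanishes unless delivery $n$ finds stock on hand.

\subsection{Persistence of selling out}

Put $w_n^q=W(x_n^q)$ and $\omega(w)=h(w)-T$. We claim that almost surely on $\{x=0\}$,
\begin{equation}\label{persist}
\max_{0\le n\le q^2}w_n^q\to0 .
\end{equation}

Fix an outcome in $\{x=0\}$ for which the convergences of Section \ref{sec:eq} hold, and suppose that \eqref{persist} fails. Choose $0<\delta<b_{N-1}$ with $2\omega(\delta)<F/N$, and so small that for infinitely many $q$ there is a first index $n_q\in[0,q^2]$ with $w^q_{n_q}>\delta$. Since $w_n^q\to0$ for each fixed $n$, we have $n_q\to\infty$. Move the index $n_q$ and its order time to $0$, and pass to a further subsequence. By \eqref{approx}, \eqref{errors} and \eqref{round}, we obtain sequences with $w_0\ge\delta$, with $0\le w_n\le\delta$ for $n<0$, and with
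\begin{align}
w_n&=\big(T+\omega(w_{n-1})-g_n\big)^+ &&(n\le0),\label{lima}\\
O_{n+N}&=O_n+P+\omega(w_n) &&(n\le-2).\label{limb}
\end{align}

Let $z_n=O_n-nP/N$, so that $z_{n+N}=z_n+\omega(w_n)$ for $n\le-2$. If such an $n$ has $w_n>0$, then $g_n<T+\omega(\delta)$ by \eqref{lima}, and so
\[
z_n<z_{n+N}<z_{n-1}+2\omega(\delta)-F/N<z_{n-1}\le z_{n+N-1}.
\]
Consequently the maximum of $z_n,\ldots,z_{n+N-1}$ is the same for all $n\le-1$, and is attained by the same residue classes modulo $N$. On any of these classes, $w_n=0$ for all $n\le-2$.

Let $n\le-2$, and suppose that $w$ vanishes on the class of $n-1$. For $i\le n$ in the class of $n$ we then have $w_i=(T-g_i)^+$ and $g_i=g_{i-N}+\omega(w_{i-N})$. Hence $w_i\ge w_n$, and $g_{n-jN}\le g_n-j\omega(w_n)$ for all $j\ge1$. Gaps are nonnegative, so $w_n=0$. Going through the classes in turn, we find $w_n=0$ and $g_n\ge T$ for all $n\le-2$. By \eqref{limb}, $g_{-1}=g_{-1-N}$ and $g_0=g_{-N}$. Then \eqref{lima} gives $w_{-1}=w_0=0$. This contradiction proves \eqref{persist}.

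\subsection{Slow motion of the gaps}

Let $\sigma^2=\sum_{m<l\le q}\lambda_l^{-2}$ be the variance of $\xi_n$. Then $\sigma\to0$, and $\sigma^{-2}=O(q)$ by the Cauchy--Schwarz inequality. For $0\le t\le1$, $j=\lfloor t/\sigma^2\rfloor$ and $1\le i\le N$, put
\[
s^q_i(t)=g^q_{i+jN}-T,\qquad
B^q_i(t)=\sum_{0\le u<j}\xi_{i+uN},\qquad
Y^q_i(t)=\sum_{0\le u<j}p_{i+uN}.
\]
For a vector $v$ write $(\nabla v)_i=v_i-v_{i-1}$, with indices modulo $N$.

Since $\E\xi_n^4\le9\sigma^4$, Donsker's theorem for triangular arrays shows that $B^q$ converges to a standard Brownian motion $B$ in $\mathbb R^N$. We include this in the almost sure representation. The process $B$ is independent of $(x_n,g_n)_{n\le0}$, because the same holds for each $q$. By Theorem \ref{stoch} these variables determine the whole limiting equilibrium. In particular $B$ is independent of the pair $(x,s)$, where $s=(g_1-T,\ldots,g_N-T)$.

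The estimates which follow hold on $\{x=0\}$, uniformly for $t\in[0,1]$ and over the $O(q)$ indices involved. By \eqref{errors} and \eqref{persist}, equation \eqref{round} applies throughout, and $\xi_n$ and $p_n$ are $o(1)$. Subtracting consecutive instances of \eqref{round} and summing gives
\[
s^q=s^q(0)+\nabla B^q+\nabla Y^q+o(1).
\]
We also have $\sum_is_i^q=F+o(1)$ by \eqref{round}, and $s_i^q\ge-o(1)$ by \eqref{approx}. If $p_n>0$, then $L_n>0$, so $g^q_n\le V_{n-1}(L_{n-1}+q)=T+o(1)$, and hence $g^q_{n+N}\le T+o(1)$. Thus there are numbers $\eta_q\to0$ such that $Y_i^q$ jumps only at times when $s_i^q\le\eta_q$. Put
\[
\tilde s^q_i=F\,\frac{(s^q_i-\eta_q)^+}{\sum_k(s^q_k-\eta_q)^+}.
\]
Then $\tilde s^q-s^q\to0$. In the terminology of Section \ref{refl}, $\tilde s^q$ is a reflection of $\tilde s^q-\nabla Y^q$, which tends uniformly to $s+\nabla B$. By the continuity proved there,
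\[
s^q\to\Gamma(s+\nabla B)\qquad\text{on }\{x=0\}.
\]

Let $\Pi(v,\cdot)$ be the law of $\Gamma(v+\nabla B)(1)$, and let $\nu(\cdot)=\Pr(x=0,\ s\in\cdot)$. Take bounded continuous functions $\varphi,\chi\ge0$ with $\chi(0)=1$, and let $j=\lfloor\sigma^{-2}\rfloor$. Stationarity gives
\[
\E\big[\varphi(s^q(1))\,\chi(x^q_{jN})\big]=\E\big[\varphi(s^q(0))\,\chi(x^q_0)\big].
\]
Restrict the left side to $\{x=0\}$ and let $q\to\infty$. We get $\int\varphi\,d(\nu\Pi)\le\E[\varphi(s)\chi(x)]$. Letting $\chi$ decrease to the indicator of $\{0\}$ shows that $\nu\Pi\le\nu$. The two measures have the same mass, so $\nu\Pi=\nu$. By Section \ref{unif}, $\nu$ is a multiple of the uniform distribution.

\begin{theorem}\label{flat}
Let Assumption \ref{as} hold, with $R$ not an integer. In every limiting equilibrium with $\Pr(x=0)>0$, the conditional distribution of $(g_1,\ldots,g_N)$ given $x=0$ is uniform on $\Delta$. In particular, if \eqref{cond} holds and $\tau\ge\Theta(0)$, then $(g_1^q,\ldots,g_N^q)$ converges in distribution to the uniform law on $\Delta$. \qed
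\end{theorem}

\begin{remark}
A) Let $t_1<\cdots<t_N=\tau$ be the remaining lead times just after an order is placed, as in \cite{J1}. Theorem \ref{flat} says that in this regime their limiting density is constant on the set where $t_1\ge W(R-N+1)$ and $t_{i+1}-t_i\ge T$ for all $i$.\\
B) When $R$ is an integer, an early delivery can move two orders, and \eqref{round} must be modified. Theorems \ref{fluid}, \ref{stoch} and \ref{levels} cover this case, but we have not determined the distribution on $\Delta$ for it.
\end{remark}

\section{Applications}

\Head{Power law demand}

Let $\lambda_l=qc(l/q)^\kappa$ with $0\le\kappa<1$. Condition \eqref{cond} holds, and $T=1/(c(1-\kappa))$. Put
\[
\rho=\frac FT=c(1-\kappa)\tau-\lfloor R\rfloor-(R-\lfloor R\rfloor)^{1-\kappa}.
\]
The orders become evenly spaced if $\rho\le0$, and in all cases $a(0)\to\rho^+/(\rho^++N)$. For $\kappa=0$ this is the limit of the lower bound in \cite[Theorem 2]{J2}, which is therefore asymptotically exact for large lots.

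For instance, take $\lambda_l=q$, $R=3/2$ and $\tau=2$. Then $a(0)\to1/5$, and the time between two orders becomes uniform on $[1,3/2]$. It remains random although the demand becomes deterministic.

\Head{Demand which rises when stock is scarce}

Let $R=3/2$ and $\tau=1/2$, and let $\lambda=4$ on $(0,1]$ and $\lambda=1$ on $(1,5/2]$. Then
\[
\Theta(x)=\left\{
\begin{array}{ll}
3/8+x/2 & \text{ if } 0\le x\le1/2\\
3/4-x/4 & \text{ if } 1/2\le x\le1\\
3/2-x & \text{ if } 1\le x\le3/2 .
\end{array}\right.
\]
The fluid model has exactly three regimes: even spacing with $x=1$ and gap $1$, even spacing with $x=1/4$ and gap $7/16$, and selling out with $T=1/4$ and $P=5/8$. Thus without \eqref{cond} the initial state can decide whether the fluid model keeps losing sales. If a limiting equilibrium gives weight to the third regime, the gap in that regime is uniform on $[1/4,3/8]$.

\section{Appendix}

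We collect the standard tools used above. The reflected process below is the Brownian model of a closed cycle of identical queues, and the general theory is in \cite{CM,HWC}. The proofs for a cycle are short, so we include them.

\subsection{Sums of exponential holding times}\label{conc}

Let $\mu=\max_{l\ge1}1/\lambda_l$, and let $C$ bound $\sum_{l\ge1}1/\lambda_l$ for all $q$. An exponential variable $U$ of mean $1$ satisfies $\E e^{u(U-1)}\le e^{u^2}$ for $|u|\le1/2$. For $0<\epsilon\le C$, Doob's inequality with exponent $\epsilon/(2C\mu)$ gives
\[
\Pr\Big(\max_l|V_n(l)-\E V_n(l)|>\epsilon\Big)\le2\exp\Big(-\frac{\epsilon^2}{4C\mu}\Big).
\]
By Assumption \ref{as}, $\mu\log q\to0$. Also $\E V_n(\lfloor qx\rfloor)\to W(x)$ uniformly, since these functions are monotone and $W$ is continuous. Hence $\Pr(\epsilon_n>\epsilon)$ tends to zero faster than any power of $1/q$.

\subsection{Reflection in a simplex}\label{refl}

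Let $N\ge2$, $F>0$, and $\Delta_0=\{s\in\mathbb R^N: s_i\ge0,\ \sum_is_i=F\}$. Paths are defined on $[0,1]$ and are right continuous with left limits.

\begin{definition}
A path $s$ in $\Delta_0$ is a \emph{reflection} of $f$ if $s=f+\nabla Y$, where each $Y_i$ is nondecreasing, $Y_i(0)=0$, and $\int s_i\,dY_i=0$.
\end{definition}

For $u\le t$, Skorokhod's one-dimensional formula gives
\begin{equation}\label{sk}
Y_i(t)-Y_i(u)=\sup_{u\le v\le t}\big(Y_{i-1}(v)-Y_{i-1}(u)-f_i(v)+f_i(u)-s_i(u)\big)^+ .
\end{equation}
Suppose that each $f_i$ oscillates by at most $\eta<F/N^2$ on $[u,t]$, and let $I_i=Y_i(t)-Y_i(u)$. Then $I_i\le(I_{i-1}+\eta-s_i(u))^+$. Going once around the cycle gives $I_i\le(I_i+N\eta-s_i(u))^+$. So $I_i=0$ whenever $s_i(u)>N\eta$, and this holds for the largest coordinate.

Equation \eqref{sk} then determines the increments of $Y_{i+1},Y_{i+2},\ldots$ on $[u,t]$ in turn, as Lipschitz functions of $s(u)$ and $f$. The same recipe constructs a reflection on $[u,t]$, since it keeps $s_i\ge s_i(u)-N\eta>0$.

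If $f$ is continuous, with $f(0)\in\Delta_0$ and $\sum_if_i=F$, finitely many such intervals cover $[0,1]$. So $f$ has a unique reflection $\Gamma f$. Applying the argument on the same intervals to nearby paths shows that if $s^q$ is a reflection of $f^q$ and $f^q\to f$ uniformly, then $s^q\to\Gamma f$ uniformly.

\subsection{The invariant distribution of $\Pi$}\label{unif}

Consider $M$ customers circulating through $N$ exponential servers of rate $1$. The uniform distribution on queue length vectors is stationary, because the total rates into and out of a state both equal its number of nonempty queues. Let $H_i$ be the Poisson clock of server $i$, and let $Y_i$ count its rings while queue $i$ is empty. The queue lengths satisfy $Q=Q(0)-\nabla H+\nabla Y$. Scale space by $F/M$, speed up time by $(M/F)^2$, and let $M\to\infty$. By Section \ref{refl} the stationary process converges to $\Gamma(s+\nabla B)$, with $s$ uniform on $\Delta_0$ and independent of $B$. Hence the uniform distribution is invariant for $\Pi$.

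From any $s\in\Delta_0$, the straight path to the center is its own reflection. By the continuity of $\Gamma$, the process $\Gamma(s+\nabla B)$ is in the relative interior at time $1/2$ with positive probability. Until it next reaches the boundary, it is a nondegenerate Brownian motion in the hyperplane $\sum_is_i=F$. So $\Pi(s,A)>0$ for every $s$ and every set $A\subset\Delta_0$ of positive volume. A kernel which is irreducible in this sense has at most one invariant probability distribution.

\begin{thebibliography}{99}

\bibitem{BU} R.~C. Baker and T.~L. Urban, A deterministic inventory system with an inventory-level-dependent demand rate, \emph{J. Oper. Res. Soc.} 39 (1988), 823--831.

\bibitem{CM} H. Chen and A. Mandelbaum, Leontief systems, RBV's and RBM's, in \emph{Applied Stochastic Analysis} (M.~H.~A. Davis and R.~J. Elliott, eds.), Gordon and Breach, 1991, 1--43.

\bibitem{CY} K.~L. Cooke and J.~A. Yorke, Some equations modelling growth processes and gonorrhea epidemics, \emph{Math. Biosci.} 16 (1973), 75--101.

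\bibitem{HW} G. Hadley and T.~M. Whitin, \emph{Analysis of Inventory Systems}, Prentice-Hall, 1963.

\bibitem{HWC} J.~M. Harrison, R.~J. Williams and H. Chen, Brownian models of closed queueing networks with homogeneous customer populations, \emph{Stochastics Stochastics Rep.} 29 (1990), 37--74.

\bibitem{Hill} R.~M. Hill, Numerical analysis of a continuous-review lost-sales inventory model where two orders may be outstanding, \emph{European J. Oper. Res.} 62 (1992), 11--26.

\bibitem{Hu} M. Hu, A 1.932 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems, arXiv:2610.34576.

\bibitem{JT} S.~G. Johansen and A. Thorstenson, The $(r,q)$ policy for the lost-sales inventory system when more than one order may be outstanding, CORAL Working Paper L-2004-03, Aarhus School of Business, 2004.

\bibitem{J1} B. Johnston, The equilibrium equations for the lost sales $(r,q)$ policy with inventory level dependent demand and multiple outstanding orders, arXiv:1206.2291.

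\bibitem{J2} B. Johnston, Bounds on performance measures for the $(r,q)$ lost sales system with Poisson demand and constant lead time, arXiv:1309.4835.

\bibitem{K} V. Klinshov, L. L\"ucken, D. Shchapin, V. Nekorkin and S. Yanchuk, Emergence and combinatorial accumulation of jittering regimes in spiking oscillators with delayed feedback, arXiv:1512.03567.

\bibitem{Urban} T.~L. Urban, Inventory models with inventory-level-dependent demand: a comprehensive review and unifying theory, \emph{European J. Oper. Res.} 162 (2005), 792--804.

\end{thebibliography}

\end{document}
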